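# How Much Can Temporal Structure Help? Minimax Limits of Sparsified Gradient Aggregation for Over-the-Air Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study over-the-air federated edge learning (FEEL) in which each of $M$ devices applies top-$k$ sparsification with error accumulation to an $N$-dimensional gradient and sends $s$ linear measurements per round. Fan, Yuan and Zhang proposed decoding these measurements across rounds. We determine, up to logarithmic factors, the best accuracy of any such receiver for worst-case local gradients of norm at most $G$. Suppose that $N/k\ge2$ is an integer, the channel is noiseless, $M$ and $s$ exceed a constant times $\log(NT)$, and the model is held fixed for $T\ge\max\{N/k,\ \min(M,N/k)N/s\}$ rounds. The minimax mean-squared error for the global gradient is then of order

$$\Big(\frac{GN}{kT}\Big)^2\Big(1+\frac{s_*^2}{s^2}\Big),\qquad s_*=k\sqrt{\min(M,N/k)}.$$

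Thus the bandwidth needed to match the error-free benchmark is the geometric mean of $k$ and $\min(Mk,N)$. The lower bound allows adaptively designed measurements. When $M$ exceeds a constant times $(N/k)\log T$, we also determine the effect of channel noise. If moreover $s\le N/4$ and the matrices are IID, receivers that add up estimates from windows of bounded length cannot beat the rate $1/T$. The minimax bounds extend to smooth strongly convex learning, up to the squared condition number. The receiver attaining them is not computationally efficient.

## I. Introduction

The uplink is the main bottleneck of FEEL. Over-the-air computation relieves it by letting the wireless channel add the devices' signals. To save further bandwidth, the A-DSGD scheme of Amiri and Gündüz [2] lets each device keep the $k$ largest entries of its error-compensated gradient and send a random projection of them. The parameter server (PS) recovers the sum by compressed sensing, one round at a time.

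Fan, Yuan and Zhang [1] kept this transmitter architecture and improved the receiver. Their temporal-structure-assisted gradient aggregation (TSA-GA) algorithm uses all past observations through a Markov prior. In experiments it approaches the error-free benchmark, in which the PS sees the sparsified aggregate exactly, even with fewer measurements than the aggregate has nonzero entries. They show that the state evolution does not deteriorate across rounds for stationary signals. They also give a loss bound with a floor of order at least $G^2N^2/(ck^2)$, where $c$ is the strong convexity constant. This leaves open how much the best use of the past can gain, and how much bandwidth is needed to match the benchmark.

Related work changes the transmitter or treats other obstacles. Past observations serve as control variates for gradient sketches in [3] and for random-$k$ messages in [4]. EF21 [5] replaces the error accumulation rule. The schemes in [6], [7] move error accumulation to the PS and assume approximate sparsity. Without projections, a term of order $(N/k)^2/T^2$ appears in the upper bound of [8], and [9] gives tight analyses of particular error-feedback algorithms. The lower bounds of [10] concern channel noise, and [11] treats sparse aggregation in a single round. We know of no earlier characterization over all receivers for the transmitter of [1], [2].

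In this paper, we give such a characterization for bounded local gradients, with no prior on the signal. Under the conditions in the abstract, the results are as follows.

- Up to logarithmic factors, $s_*=k\sqrt{\min(M,N/k)}$ noiseless channel uses per round are necessary and sufficient to match the benchmark. This is $k\sqrt M$ for few devices and $\sqrt{Nk}$ for many. The aggregate itself can have $\min(Mk,N)$ nonzero entries.
- With many devices, IID matrices and $s\le N/4$, decoding over windows of $w\ge N^2/(ks)$ rounds gives a compression error proportional to $1/(wT)$, up to logarithms. On a noiseless channel, long memory therefore improves the rate from $1/T$ to $1/T^2$, and no further.
- For smooth strongly convex losses with a fixed condition number, the same minimax rates, divided by $c$, govern the excess loss.

The lower bound comes from error accumulation itself. Small gradient entries are stored for a long time and then released in bursts. Different devices can release different coordinates in the same round and overload the channel. The upper bound rests on the fact that, at a fixed model, a device's output stream has low complexity.

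Section II gives the system model. Section III describes the temporal structure and formulates the problem. Section IV presents the receiver, Section V states the bounds, and Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. Federated Edge Learning System

There are $M$ devices with equally large datasets. The task is to minimize $\mathcal L=\frac1M\sum_m\mathcal L_m$. In round $t$, the PS broadcasts $\boldsymbol\theta^{(t)}\in\mathbb R^N$ without error, and device $m$ computes $\mathbf g_m^{(t)}=\nabla\mathcal L_m(\boldsymbol\theta^{(t)})$. We assume $\|\mathbf g_m^{(t)}\|\le G$, as in the proof of [1, Theorem 3].

### B. Gradient Sparsification and Compression

Starting from $\boldsymbol\Delta_m^{(1)}=\mathbf 0$, device $m$ computes

$$\mathbf u_m^{(t)}=\mathbf g_m^{(t)}+\boldsymbol\Delta_m^{(t)},\qquad \mathbf v_m^{(t)}=\mathrm{sp}_k(\mathbf u_m^{(t)}),\qquad \boldsymbol\Delta_m^{(t+1)}=\mathbf u_m^{(t)}-\mathbf v_m^{(t)}.\tag{1}$$

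Here $\mathrm{sp}_k$ keeps the $k$ entries of largest magnitude, with ties broken by index. The device sends $\mathbf A^{(t)}\mathbf v_m^{(t)}$, where the common matrix $\mathbf A^{(t)}\in\mathbb R^{s\times N}$ has orthonormal rows. If the matrix is random, the PS also knows its seed.

We assume throughout that $R=N/k\ge2$ is an integer, and write

$$\delta=s/N,\qquad \ell=\log(NT),\qquad B=4\sqrt R\,G.$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C_0$ is a sufficiently large absolute constant.

### C. Wireless Transmission Model

After rescaling, the PS receives

$$\mathbf y^{(t)}=\mathbf A^{(t)}\mathbf x^{(t)}+\sigma\mathbf n^{(t)},\qquad \mathbf x^{(t)}=\frac1M\sum_{m=1}^M\mathbf v_m^{(t)},\tag{2}$$

where the $\mathbf n^{(t)}$ are independent standard Gaussian vectors and $\sigma\ge0$ is constant. Lemma 1 gives $\|\mathbf v_m^{(t)}\|\le B$. Hence a power budget $\bar P$ and a channel noise level $\sigma_e$ allow $\sigma=B\sigma_e/(M\sqrt{\bar P})$.

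## III. Temporal Structure and Problem Formulation

### A. Temporal Structure of Gradient Aggregation

Suppose that the model is held fixed, so that $\mathbf g_m^{(t)}=\mathbf g_m$, and put $\bar{\mathbf g}=\frac1M\sum_m\mathbf g_m$. The aggregate $\mathbf x^{(t)}$ still varies, because of (1). We use three properties of this sequence.

*Observation 1.* Its time average is accurate. Telescoping (1) and applying Lemma 1 gives

$$\Big\|\frac1T\sum_{t=1}^T\mathbf x^{(t)}-\bar{\mathbf g}\Big\|\le\frac{4RG}{T}.\tag{3}$$

*Observation 2.* Over any $w\le T$ rounds, each device's output is close to a member of a fixed set $\mathcal V$ with $\log|\mathcal V|\lesssim N\ell$ (Lemma 2). So the aggregate is close to a mixture over $\mathcal V$, whatever $M$ is.

*Observation 3.* All the information about a part of $\bar{\mathbf g}$ can be confined to a few rounds (Lemmas 3 and 4).

### B. Problem Formulation

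A *receiver* chooses each $\mathbf A^{(t)}$, possibly at random and using past observations. After $T$ rounds at a fixed model, it outputs $\hat{\mathbf g}$. Its error is

$$\mathcal E=\sup_{\|\mathbf g_1\|,\dots,\|\mathbf g_M\|\le G}\mathbb E\|\hat{\mathbf g}-\bar{\mathbf g}\|^2.$$

Let $\mathcal E^*$ be the infimum over all receivers. The error-free benchmark is the case $s=N$, $\sigma=0$.

A *window-$w$ receiver* uses matrices generated from IID seeds and outputs $\hat{\mathbf g}=\sum_t\boldsymbol\psi_t$. Each $\boldsymbol\psi_t$ is an arbitrary function of the seeds and observations of rounds $t-w+1,\dots,t$, with second moment bounded over the admissible gradients. Averaging round-by-round reconstructions, such as those of A-DSGD, corresponds to $w=1$.

Section V-B lets the PS change the model.

## IV. Gradient Aggregation Recovery Algorithm

The receiver predicts each measurement with the exponentiated-gradient rule of Kivinen and Warmuth [12], run over $\mathcal V$. As in [3], [4], the prediction then serves as a control variate.

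### A. Algorithm Design

Let $\mathbf F$ be the orthonormal discrete cosine transform (DCT) matrix, so that $|F_{ij}|\le\sqrt{2/N}$. In each round, draw a fresh diagonal matrix $\mathbf D$ of independent uniform signs. The rows $\mathbf a_1,\dots,\mathbf a_s$ of $\mathbf A^{(t)}$ are drawn in order, uniformly and without replacement, from the rows of $\mathbf{FD}$. Let $\mathcal U_i$ be the set of rows not drawn before step $i$, and let $y_i$ be the $i$-th observation.

The PS keeps a distribution $p$ on $\mathcal V$. For $\mathbf v\in\mathcal V$, write $\mathbf v^{(t)}$ for its term in the current round. Let $\mathrm{clip}$ denote truncation to $[-\Lambda,\Lambda]$, where $\Lambda=2B\sqrt{\ell/N}$.

*1) Prediction.* Before using $y_i$, compute

$$f_i(\mathbf a)=\sum_{\mathbf v\in\mathcal V}p(\mathbf v)\,\mathrm{clip}\langle\mathbf a,\mathbf v^{(t)}\rangle,\qquad \tilde{\mathbf x}_i=\sum_{j<i}y_j\mathbf a_j+\sum_{\mathbf a\in\mathcal U_i}f_i(\mathbf a)\,\mathbf a.\tag{4}$$

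*2) Weight update.* Multiply $p(\mathbf v)$ by

$$\exp\!\big(\Lambda^{-2}(y_i-f_i(\mathbf a_i))\,\mathrm{clip}\langle\mathbf a_i,\mathbf v^{(t)}\rangle\big)\tag{5}$$

and renormalize.

*3) Debiasing.* At the end of the round, set

$$\hat{\mathbf x}^{(t)}=\frac1s\sum_{i=1}^s\Big[\tilde{\mathbf x}_i+|\mathcal U_i|\,(y_i-f_i(\mathbf a_i))\,\mathbf a_i\Big].\tag{6}$$

*4) Variant for few devices and $\sigma=0$.* Run (4) and (5) with only $s_1=\lfloor s/2\rfloor$ rows, and let $\tilde{\mathbf x}$ be the average of the $\tilde{\mathbf x}_i$. Draw a set $\mathcal J$ containing each coordinate independently with probability $\alpha=\min\{1,s/(24Mk)\}$. A subscript $\mathcal J$ denotes restriction to this set.

The other $s-s_1$ measurement vectors are the rows of a Vandermonde matrix with distinct positive nodes, with the columns outside $\mathcal J$ set to zero. Since $\sigma=0$, any $\mathbf A^{(t)}$ whose row space contains all $s$ vectors supplies these measurements.

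At most one vector supported in $\mathcal J$ with at most $s/4$ nonzero entries fits the Vandermonde measurements. Call it $\check{\mathbf x}$ if it exists and has norm at most $B$, and otherwise set $\check{\mathbf x}=\mathbf 0$. In place of (6), use

$$\hat{\mathbf x}^{(t)}=\tilde{\mathbf x}+(\check{\mathbf x}-\tilde{\mathbf x}_{\mathcal J})/\alpha.\tag{7}$$

### B. Overall Algorithm

**Algorithm 1.**

1. Split the $T$ rounds into windows of length $w$, the last possibly shorter.
2. At the start of each window, reset $p$ to the uniform distribution.
3. In each round, apply (4) and (5) row by row. Then form $\hat{\mathbf x}^{(t)}$ by (6), or by (7) in the variant.
4. Output $\hat{\mathbf g}=\frac1T\sum_t\hat{\mathbf x}^{(t)}$.

This is a window-$w$ receiver. It stores $(NT)^{O(N)}$ weights, so it establishes what is achievable and is not meant for implementation.

## V. Convergence Analysis

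### A. Aggregation Error

**Theorem 1.** *Let $1\le w\le T$.*

*(a) For all $M$, $s$ and $\sigma$, Algorithm 1 satisfies*

$$\mathcal E\lesssim\frac{N\sigma^2}{\delta T}+\frac{G^2R^2}{T^2}+\frac{G^2R\,\ell^2}{\delta^2wT}.\tag{8}$$

*(b) If $\sigma=0$, $M\le R$ and $s\ge C_0\ell$, the variant satisfies*

$$\mathcal E\lesssim\frac{G^2R^2}{T^2}+\frac{G^2M\ell^2}{\delta^2wT}.\tag{9}$$

*Both bounds also hold conditionally on any earlier rounds run at other models.*

*Proof.* See Appendix B.

The three terms of (8) are due to noise, sparsification and compression. None of them can be avoided.

**Theorem 2.** *Let $\mu\in\{1,\dots,R\}$, $T\ge\max\{R,\mu/\delta\}$ and $M\ge C_0\mu\log T$. For every $\sigma\ge0$, every receiver satisfies*

$$\mathcal E\gtrsim\frac{G^2R^2}{T^2}+\frac{G^2\mu}{\delta^2T^2}.\tag{10}$$

*If $\mu=R$, it also satisfies $\mathcal E\gtrsim\min\{G^2,\ N\sigma^2/(\delta T)\}$.*

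*Proof.* See Appendix C.

When $\mu=R$ is allowed, the better of Algorithm 1 with $w=T$ and the output $\hat{\mathbf g}=\mathbf 0$ is therefore optimal within a factor $O(\ell^2)$ at every noise level. For $\sigma=0$ we obtain the critical bandwidth.

**Corollary 1.** *Let $\sigma=0$, $\min\{M,s\}\ge C_0\ell$ and $T\ge\max\{R,\min(M,R)/\delta\}$. With $s_*=k\sqrt{\min(M,R)}$,*

$$\frac{G^2R^2}{T^2}\Big(1+\frac{s_*^2}{s^2\ell}\Big)\ \lesssim\ \mathcal E^*\ \lesssim\ \frac{G^2R^2}{T^2}\Big(1+\frac{s_*^2\ell^2}{s^2}\Big).$$

*The error-free benchmark has minimax error of order $G^2R^2/T^2$.*

*Proof.* Use Theorem 1 with $w=T$, and Theorem 2 with $\mu=\min\{R,\lfloor M/(C_0\log T)\rfloor\}$. Note that $1/\delta^2=R^2k^2/s^2$. For the benchmark, use (3) and (10). ∎

The dependence on $w$ in Theorem 1 is also necessary.

**Theorem 3.** *Assume the conditions of Theorem 2, $s\le\mu k/4$ and $1\le w\le T$. For every $\sigma\ge0$, every window-$w$ receiver satisfies*

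$$\mathcal E\gtrsim\frac{G^2\mu}{\delta^2\,T\max\{w,\mu/\delta\}}.$$

*Proof.* See Appendix D.

In this regime, round-by-round decoding has error $\gtrsim G^2/(\delta T)$, whatever decoder is used. The IID assumption matters here. If $\sigma=0$ and $N$ is fixed, watching each group of $s$ coordinates for about $\delta T$ consecutive rounds already gives $O(T^{-2})$ by telescoping. TSA-GA has no finite window, so it falls under Theorem 2 but not Theorem 3.

### B. Convergence Analysis of FEEL

The PS may now broadcast any point of a closed convex set $\Theta$ in each round, and it finally outputs $\hat{\boldsymbol\theta}\in\Theta$.

**Assumptions.**

1. $\mathcal L$ is $c$-strongly convex on $\Theta$, with minimum $\mathcal L^*$ there.
2. $\nabla\mathcal L$ is $L$-Lipschitz on $\Theta$. We write $\kappa=L/c\ge1$.
3. Each $\mathcal L_m$ is convex, with $\|\nabla\mathcal L_m\|\le G$ on $\Theta$.

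**Theorem 4.** *(a) Let $\mathcal B$ be the right side of (8) with $w=T$, or that of (9) under its conditions. Some PS strategy using at most $T$ rounds achieves, under Assumptions 1–3,*

$$\mathbb E\,\mathcal L(\hat{\boldsymbol\theta})-\mathcal L^*\lesssim\kappa^2\mathcal B/c.$$

*(b) Let $\Theta$ be the centered ball of radius $G/(2c)$, and assume the conditions of Theorem 2. For every PS strategy, the worst-case expected excess loss under Assumptions 1–3 obeys the lower bounds of Theorem 2 divided by $c$.*

*Proof.* See Appendix E.

For fixed $\kappa$, under the conditions of Corollary 1 and with $s\ge s_*\ell$, the sparsification floor in [1, Theorem 3] can thus be replaced by $O(G^2R^2/(cT^2))$. No choice of matrices, decoder or model updates improves this order.

## VI. Conclusion

For top-$k$ sparsification with error accumulation followed by linear compression, we found the worst-case limit of decoding across rounds up to logarithmic factors, under the conditions of Section V. Without noise, the best rate is $1/T^2$, and compression ceases to matter at about $k\sqrt{\min(M,N/k)}$ channel uses per round. Going beyond these limits requires changing (1).

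We have not closed the logarithmic gaps or determined the dependence on $\kappa$. Shorter horizons and noisy channels with few devices also remain open, as does attaining the limit in polynomial time.

## Appendix A: Some Useful Lemmas

The second bound below adapts the cup-game argument of Dietz and Sleator [13].

**Lemma 1.** *For any inputs of norm at most $G$, the recursion (1) satisfies $\|\boldsymbol\Delta_m^{(t)}\|\le2RG$ and $\|\mathbf v_m^{(t)}\|\le B$.*

*Proof.* Drop the index $m$, and put $\mathbf u^{(t)}=\mathbf 0$ for $t\le0$. We have

$$\|\boldsymbol\Delta^{(t+1)}\|\le\sqrt{1-1/R}\,\|\mathbf u^{(t)}\|\le\Big(1-\frac1{2R}\Big)\|\mathbf u^{(t)}\|.$$

By induction, $\|\mathbf u^{(t)}\|\le2RG$, which gives the first bound.

Let $\|\mathbf u\|_{(j)}$ be $j^{-1/2}$ times the Euclidean norm of the $jk$ largest entries of $\mathbf u$ in magnitude. This is a norm. For $j<R$, deleting the top $k$ of the $(j+1)k$ largest entries cannot increase their mean square. Hence

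$$\|\mathbf u^{(t+1)}\|_{(j)}\le\|\mathbf u^{(t)}\|_{(j+1)}+G/\sqrt j.$$

Iterating, and using $\|\mathbf u^{(t)}\|_{(R)}\le2\sqrt RG$ for all $t$, we get

$$\|\mathbf v^{(t)}\|=\|\mathbf u^{(t)}\|_{(1)}\le2\sqrt RG+G\sum_{j<R}j^{-1/2}\le B.\qquad∎$$

**Lemma 2.** *For $w\le T$ there is a set $\mathcal V$ of sequences of $w$ vectors, with $\log|\mathcal V|\lesssim N\ell$, such that the following holds. If a device's gradient is constant over $w$ consecutive rounds, then some member of $\mathcal V$ is within $G/(NT)$ of its output in each of these rounds.*

*Proof.* Let $\mathbf g$ be the gradient and $\boldsymbol\Delta$ the error at the start of the window. By Lemma 1, $(\boldsymbol\Delta,\mathbf g)$ lies in the ball of radius $3RG$ in $\mathbb R^{2N}$.

Within the window, entry $n$ of $\mathbf u$ equals $\Delta_n+ig_n$ or $ig_n$ for some $1\le i\le w$. The earlier selections determine which expression applies. So the sequence of selected sets is determined by the signs of the pairwise sums and differences of these $2Nw$ linear forms. A family of $h$ linear forms in $d$ variables has at most $(2h+1)^d$ sign vectors. Thus there are at most $(8N^2w^2+1)^{2N}$ selection sequences.

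For a fixed selection sequence, the output is linear in $(\boldsymbol\Delta,\mathbf g)$. A perturbation of norm $\varepsilon$ changes each output by at most $(1+w)\varepsilon$. Take an $\varepsilon$-net of the ball with $\varepsilon=G/(2NT^2)$ and at most $(1+12RNT^2)^{2N}$ points. Let $\mathcal V$ consist of the images of all net points under all these linear maps. ∎

The hard instances follow a greedy schedule on $R$ *slots*, each with a rate $q_j\in\{1,Q\}$, where $Q\ge1$ is an integer. The *age* of a slot in round $t$ is $t$ minus the last earlier round in which it was served, or $t$ if there is none. Round $t$ serves the slot $j(t)$ that maximizes rate times age, with ties going to the largest index. Let $\tau(t)$ be the age of that slot. This is the Reduce-Max rule of bamboo garden trimming [14].

Split the coordinates into $R$ blocks of size $k$. Let $I_j$ be the union of blocks $j+1,\dots,j+\mu$ modulo $R$, and put

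$$K=|I_j|=\mu k,\qquad \beta=\frac{G}{16Q\mu\sqrt N}.$$

**Lemma 3.** *Let $\mu\le R\le T$, $Q\le20T$ and $M\ge C_0\mu\log T$. For each $j$, let $\mathbf b_j$ be any vector supported on $I_j$ with $\|\mathbf b_j\|_\infty\le q_j\beta$. Then there are constant local gradients of norm at most $G$ such that*

$$\bar{\mathbf g}=\sum_{j=1}^R\mathbf b_j,\qquad \mathbf x^{(t)}=\tau(t)\,\mathbf b_{j(t)}\quad(t\le T).\tag{11}$$

*A fixed set of at least $M/2$ devices has zero gradient.*

*Proof.* Put $a=G/(2Q\sqrt N)$ and $\eta=1/(2RQT)$. Form $\mu$ groups of $M_0=\lfloor M/(2\mu)\rfloor$ devices, and give all other devices zero gradient. Group $i$ assigns slot $j$ to block $j+i$. On each coordinate $n$ of that block, device $d$ of the group has gradient entry

$$a\,q_j\,\lambda_d\,\epsilon_{d,n}\big(1+\eta(j+\xi_{d,n})\big),\qquad 0<\lambda_d\le1,\quad\epsilon_{d,n}=\pm1,\quad|\xi_{d,n}|\le\tfrac13.$$

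The signs and the $\xi_{d,n}$ are chosen separately for each group. Every such gradient has norm at most $2aQ\sqrt N=G$.

We claim that each of these devices follows the schedule. Suppose that it has done so before round $t$. Its accumulated magnitude at a coordinate of slot $j$ is then $a\lambda_dZ_j(1+\eta(j+\xi_{d,n}))$, where the integer $Z_j\le QT$ is rate times age. Since $0<Z_j\eta(j+\xi_{d,n})<1$, the blocks are ordered first by $Z_j$ and then by $j$. So the device selects exactly the block of slot $j(t)$ and outputs $\tau(t)$ times its gradient there. This proves the claim.

For each slot $j$ and each $n\in I_j$, exactly one group assigns $n$ to $j$. Hence (11) holds with $b_{j,n}=aq_jz/M$, where

$$z=\sum_d\lambda_d\epsilon_{d,n}\big(1+\eta(j+\xi_{d,n})\big).$$

Since $aM_0/(2M)\ge\beta$, it suffices to realize every $z$ with $|z|\le M_0/2$.

Let $d_0=\lceil\log_2(6/\eta)\rceil$. The assumption on $M$ gives $M_0\ge2d_0$. Choose the scales $\lambda_d$ to be $2^{-1},\dots,2^{-d_0}$ together with $M_0-d_0$ ones. Their signed sums come within $2^{-d_0}$ of every point of $[-M_0/2,M_0/2]$. Choose the signs to approximate $z/(1+\eta j)$ to this accuracy. With all $\xi_{d,n}=0$, the error in $z$ is at most $2^{1-d_0}\le\eta/3$. Remove it by adjusting $\xi_{d,n}$ for one device with $\lambda_d=1$. ∎

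For $Q\ge2$, the *two-rate schedule* has $\lceil R/2\rceil$ fast slots of rate $Q$ and $r=\lfloor R/2\rfloor\ge R/3$ slow slots of rate $1$. Note that

$$rK\beta^2\ge\frac{G^2}{768\,Q^2\mu}.\tag{12}$$

**Lemma 4.** *In the two-rate schedule, a slow slot has age at least $QR/2$ whenever it is served.*

*Proof.* In round $t$, some fast slot has age at least $\min\{t,\lceil R/2\rceil\}$, because only one slot is served per round. A slow slot served in that round therefore has age at least $Q\min\{t,\lceil R/2\rceil\}$. Its age is at most $t<Qt$, so the minimum must equal $\lceil R/2\rceil$. ∎

We use the usual prior for the van Trees inequality [15]. Let $\varphi_\beta$ be the product density whose factors are $\beta^{-1}\cos^2(\pi z/(2\beta))$ on $[-\beta,\beta]$. Its score is $\mathbf S=-\nabla\log\varphi_\beta(\mathbf b)$.

**Lemma 5.** *Under $\varphi_\beta$, we have $\mathbb E\,\mathbf S\mathbf S^{\mathsf T}=(\pi/\beta)^2\mathbf I$. Under the normalized restriction of $\varphi_\beta$ to an affine subspace whose direction has orthogonal projector $\boldsymbol\Pi$,*

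$$\mathbb E\,\boldsymbol\Pi\mathbf S=\mathbf 0,\qquad\mathbb E\,\boldsymbol\Pi\mathbf S\,\mathbf b^{\mathsf T}=\boldsymbol\Pi.$$

*Proof.* The entries of $\mathbf S$ are $(\pi/\beta)\tan(\pi b_n/(2\beta))$, which gives the first claim. The density is continuously differentiable and compactly supported. Integration by parts along the subspace gives the others. ∎

## Appendix B: Proof of Theorem 1

Condition on any earlier rounds. The device outputs are then deterministic.

*Part 1: Prediction error.* Fix a window. Let $p^*$ be the empirical distribution of the $M$ members of $\mathcal V$ supplied by Lemma 2. For the measurement at step $i$ of round $t$, define

$$e_i(\mathbf a)=\langle\mathbf a,\mathbf x^{(t)}\rangle-f_i(\mathbf a),\qquad e=e_i(\mathbf a_i),\qquad d=\langle\mathbf a_i,\mathbf x^{(t)}\rangle-\sum_{\mathbf v}p^*(\mathbf v)\,\mathrm{clip}\langle\mathbf a_i,\mathbf v^{(t)}\rangle.$$

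Let $Z=\langle\mathbf a_i,\mathbf v_m^{(t)}\rangle$ and $\nu^2=2B^2/N$. The random signs and Lemma 1 give $\mathbb P(|Z|>z)\le2\exp(-z^2/(2\nu^2))$. Since $\Lambda^2=2\nu^2\ell$,

$$\mathbb E(Z-\mathrm{clip}\,Z)^2\le\int_0^\infty4z\exp\Big(-\frac{\Lambda^2+z^2}{2\nu^2}\Big)dz=\frac{8B^2}{N^2T}.$$

Clipping is 1-Lipschitz, so Lemma 2 and convexity give $\mathbb Ed^2\le17B^2/(N^2T)$.

Let $p'$ be the result of (5), and let $\rho=y_i-f_i(\mathbf a_i)=e+\sigma n_i$. Hoeffding's lemma for a variable in $[-\Lambda,\Lambda]$ gives

$$\mathrm{KL}(p^*\|p')-\mathrm{KL}(p^*\|p)\le\Lambda^{-2}\big(-\rho(e-d)+\rho^2/2\big).$$

The expectation of the bracket over $n_i$ is

$$-\frac{e^2}2+ed+\frac{\sigma^2}2\le-\frac{e^2}4+d^2+\frac{\sigma^2}2.$$

The divergence is nonnegative and starts at no more than $\log|\mathcal V|$. Summing over the measurements of a window with $w'\le w$ rounds yields

$$\sum\mathbb Ee^2\le4\Lambda^2\log|\mathcal V|+4\sum\mathbb Ed^2+2sw'\sigma^2\lesssim B^2\ell^2+sw'\sigma^2.\tag{13}$$

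*Part 2: Proof of (a).* Expanding (6) in the rows of $\mathbf{FD}$ gives $s(\hat{\mathbf x}^{(t)}-\mathbf x^{(t)})=\sum_i\boldsymbol\zeta_i$, where

$$\boldsymbol\zeta_i=|\mathcal U_i|\,e_i(\mathbf a_i)\,\mathbf a_i-\sum_{\mathbf a\in\mathcal U_i}e_i(\mathbf a)\,\mathbf a+(|\mathcal U_i|+s-i)\,\sigma n_i\,\mathbf a_i.$$

Given $\mathbf D$ and the past, $\mathbf a_i$ is uniform on $\mathcal U_i$. So the $\boldsymbol\zeta_i$ of all rounds form a martingale difference sequence, with $\mathbb E\|\boldsymbol\zeta_i\|^2\le N^2\mathbb Ee^2+4N^2\sigma^2$. There are at most $2T/w$ windows, and (13) gives

$$\mathbb E\Big\|\sum_{t=1}^T(\hat{\mathbf x}^{(t)}-\mathbf x^{(t)})\Big\|^2\lesssim\frac1{\delta^2}\Big(\frac TwB^2\ell^2+sT\sigma^2\Big).$$

Dividing by $T^2$ and using (3) proves (8).

*Part 3: Proof of (b).* With $\sigma=0$,

$$\mathbb E\|\tilde{\mathbf x}_i-\mathbf x^{(t)}\|^2=\mathbb E\sum_{\mathbf a\in\mathcal U_i}e_i(\mathbf a)^2\le N\,\mathbb Ee^2.$$

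By convexity and (13),

$$\sum_{t=1}^T\mathbb E\|\tilde{\mathbf x}-\mathbf x^{(t)}\|^2\lesssim\frac{TB^2\ell^2}{\delta w}.$$

First replace $\check{\mathbf x}$ in (7) by $\mathbf x^{(t)}_{\mathcal J}$. The set $\mathcal J$ is independent of $\tilde{\mathbf x}$ and of the past. The errors are therefore martingale differences, with conditional second moment

$$(\alpha^{-1}-1)\|\tilde{\mathbf x}-\mathbf x^{(t)}\|^2\le\frac{24Mk}s\|\tilde{\mathbf x}-\mathbf x^{(t)}\|^2.$$

Since $kB^2=16NG^2$, their time average has second moment $\lesssim G^2M\ell^2/(\delta^2wT)$.

It remains to bound the effect of the replacement. The vector $\mathbf x^{(t)}$ has at most $Mk$ nonzero entries, so the number falling in $\mathcal J$ is binomial with mean at most $s/24$. By the Chernoff bound, it exceeds $s/4$ with probability at most $2^{-s/4}$. Outside this event, $\check{\mathbf x}=\mathbf x^{(t)}_{\mathcal J}$. The replacement thus changes (7) by a vector with second moment at most

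$$4B^2(24N)^2\,2^{-s/4}\le B^2/T^2,$$

where we used $Mk\le N$ and $s\ge C_0\ell$. The same bound holds for the time average of these vectors. Together with (3), this proves (9). ∎

## Appendix C: Proof of Theorem 2

We use the instances of Lemma 3. Parts 1 and 2 use the two-rate schedule, with $\mathbf b_j=\mathbf 0$ in the fast slots.

*Part 1: Sparsification.* Take $Q=\lceil3T/R\rceil\le4T/R$. By Lemma 4, no slow slot is served, so $\mathbf x^{(t)}=\mathbf 0$ throughout. In the slow slots, take $\mathbf b_j=\pm\beta\mathbf 1_{I_j}$ with a common sign. The two signs give the same observations and opposite values of $\bar{\mathbf g}$. Moreover,

$$\|\bar{\mathbf g}\|\ge\frac{\|\bar{\mathbf g}\|_1}{\sqrt N}=\frac{rK\beta}{\sqrt N}\ge\frac G{48Q}.$$

Hence $\mathcal E\ge\|\bar{\mathbf g}\|^2\gtrsim G^2R^2/T^2$.

*Part 2: Compression.* Take $Q=\lceil4\delta T/\mu\rceil$, so that $4\le Q\le5\delta T/\mu$. Draw the slow vectors $\mathbf b_j\in\mathbb R^{I_j}$ independently from $\varphi_\beta$, and let $\mathbf S_j$ be their scores.

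By Lemma 4, each slow slot is served at most $2T/(QR)$ times. By (11), the PS obtains at most $2sT/(QR)\le K/2$ linear measurements of each slow $\mathbf b_j$.

Let $\mathcal F$ consist of the receiver's randomness, the noise and all observations. Given the randomness, the noise and the past, each new matrix is fixed. Each new observation thus restricts one $\mathbf b_j$ to an affine subspace. By induction over rounds, the slow $\mathbf b_j$ are independent given $\mathcal F$, and each follows $\varphi_\beta$ restricted to an affine subspace of dimension at least $K/2$. This treatment of adaptivity is standard in information-based complexity [16].

Let $\boldsymbol\Pi_j$ project onto the direction of that subspace, and put $\mathbf V=\sum_{j\text{ slow}}\boldsymbol\Pi_j\mathbf S_j$. Lemma 5 and conditional independence give

$$\mathbb E[\mathbf V\mid\mathcal F]=\mathbf 0,\qquad\mathbb E\langle\bar{\mathbf g},\mathbf V\rangle=\sum_{j\text{ slow}}\mathbb E\operatorname{tr}\boldsymbol\Pi_j\ge\frac{rK}2,\qquad\mathbb E\|\mathbf V\|^2\le\frac{\pi^2rK}{\beta^2}.$$

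We may assume $\mathcal E<\infty$. Since $\hat{\mathbf g}$ is a function of $\mathcal F$, we have $\mathbb E\langle\hat{\mathbf g},\mathbf V\rangle=0$. The Cauchy–Schwarz inequality and (12) yield

$$\mathcal E\ge\frac{(\mathbb E\langle\bar{\mathbf g}-\hat{\mathbf g},\mathbf V\rangle)^2}{\mathbb E\|\mathbf V\|^2}\ge\frac{rK\beta^2}{4\pi^2}\gtrsim\frac{G^2\mu}{\delta^2T^2}.\tag{14}$$

Parts 1 and 2 prove (10).

*Part 3: Noise.* Let $\mu=R$, $\sigma>0$ and $Q=1$. The schedule is a round robin, so $\tau(t)\le R$. Draw $\bar{\mathbf g}\in\mathbb R^N$ from $\varphi_{R\beta}$, with score $\mathbf S$, and set $\mathbf b_j=\bar{\mathbf g}/R$ for all $j$. Then

$$\mathbf y^{(t)}=\frac{\tau(t)}R\mathbf A^{(t)}\bar{\mathbf g}+\sigma\mathbf n^{(t)}.$$

Given the receiver's randomness, the negative gradient in $\bar{\mathbf g}$ of the joint log-density is

$$\mathbf V=\mathbf S-\frac1\sigma\sum_t\frac{\tau(t)}R(\mathbf A^{(t)})^{\mathsf T}\mathbf n^{(t)}.$$

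Integration by parts gives $\mathbb E\langle\bar{\mathbf g}-\hat{\mathbf g},\mathbf V\rangle=N$. The summands of $\mathbf V$ are orthogonal in mean square, even for adaptive matrices. Since $R\beta=G/(16\sqrt N)$,

$$\mathcal E\ge\frac{N^2}{256\pi^2N^2/G^2+sT/\sigma^2}\gtrsim\min\Big\{G^2,\frac{N\sigma^2}{\delta T}\Big\}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Increasing $w$ enlarges the class of receivers, so we may assume $\mu/\delta\le w\le T$. Put

$$h=\Big\lfloor\frac K{4s}\Big\rfloor\ge\frac K{8s},\qquad Q=\Big\lceil\frac{16\delta w}\mu\Big\rceil\le\frac{17\delta w}\mu,\qquad J=\Big\lceil\frac Tw\Big\rceil+1\le\frac{3T}w.$$

Use the prior of Appendix C, Part 2, with this $Q$. We construct a vector $\mathbf V$ that is correlated with $\bar{\mathbf g}$ but orthogonal to every $\boldsymbol\psi_t$.

Fix a slow slot $j$. By Lemma 4, its age at each service is at least $QR/2\ge8sw/K\ge w/h$. So it is served at most $h$ times in any window, and at most $hT/w$ times in total.

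List the seeds of those rounds in order, and append independent copies to obtain $J$ groups $\Gamma_1,\dots,\Gamma_J$ of $h$ seeds each. The schedule is deterministic, so these groups are IID. Each window meets at most two of them, and those two are adjacent.

Let $\boldsymbol\Pi(\Gamma,\Gamma')$ project onto the subspace of $\mathbb R^{I_j}$ annihilated by all matrices in both groups. Its trace is at least $K-2hs\ge K/2$. Take its Hoeffding decomposition [17],

$$\boldsymbol\Pi(\Gamma,\Gamma')=\mathbf P_0+\mathbf P_1(\Gamma)+\mathbf P_1(\Gamma')+\mathbf P_2(\Gamma,\Gamma').$$

Here $\mathbf P_0=\mathbb E\boldsymbol\Pi$ and $\mathbf P_1(\Gamma)=\mathbb E[\boldsymbol\Pi\mid\Gamma]-\mathbf P_0$, and $\mathbf P_2$ has conditional mean zero given either argument. Define

$$\mathbf H_j=\mathbf P_0+\sum_{i=1}^J\mathbf P_1(\Gamma_i)+\sum_{i=1}^{J-1}\mathbf P_2(\Gamma_i,\Gamma_{i+1}).$$

The summands are orthogonal in mean square, and

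$$\mathbb E[\mathbf H_j\mid\Gamma_i,\Gamma_{i+1}]=\boldsymbol\Pi(\Gamma_i,\Gamma_{i+1}),\qquad\operatorname{tr}\mathbb E\mathbf H_j\ge\frac K2,\qquad\mathbb E\|\mathbf H_j\|_F^2\le J\,\mathbb E\|\boldsymbol\Pi\|_F^2\le JK.\tag{15}$$

Fix $t$, and choose $i$ such that the window of $\boldsymbol\psi_t$ meets no group other than $\Gamma_i$ and $\Gamma_{i+1}$. Neither $\boldsymbol\psi_t$ nor $\mathbf S_j$ depends on the other groups. Averaging over those groups gives

$$\mathbb E\langle\boldsymbol\psi_t,\mathbf H_j\mathbf S_j\rangle=\mathbb E\langle\boldsymbol\psi_t,\boldsymbol\Pi\mathbf S_j\rangle,\qquad\boldsymbol\Pi=\boldsymbol\Pi(\Gamma_i,\Gamma_{i+1}).$$

Given the seeds, the noise and the other slots, $\boldsymbol\psi_t$ depends on $\mathbf b_j$ only through $(\mathbf I-\boldsymbol\Pi)\mathbf b_j$. By Lemma 5, the last expectation is zero.

Thus $\mathbf V=\sum_{j\text{ slow}}\mathbf H_j\mathbf S_j$ satisfies $\mathbb E\langle\hat{\mathbf g},\mathbf V\rangle=0$. The matrices $\mathbf H_j$ are independent of the signal, so Lemma 5 and (15) give

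$$\mathbb E\langle\bar{\mathbf g},\mathbf V\rangle\ge\frac{rK}2,\qquad\mathbb E\|\mathbf V\|^2\le\frac{\pi^2JrK}{\beta^2}.$$

As in (14),

$$\mathcal E\ge\frac{rK\beta^2}{4\pi^2J}\gtrsim\frac{G^2}{Q^2\mu}\cdot\frac wT\gtrsim\frac{G^2\mu}{\delta^2wT}.\qquad∎$$

## Appendix E: Proof of Theorem 4

*Part (a).* The PS works in epochs. In each epoch it holds $\boldsymbol\theta$ fixed and obtains $\hat{\mathbf g}=\nabla\mathcal L(\boldsymbol\theta)+\mathbf e$ from Algorithm 1 with a single window. It then moves to

$$\boldsymbol\theta^+=\arg\min_{\mathbf z\in\Theta}\ \langle\hat{\mathbf g},\mathbf z-\boldsymbol\theta\rangle+L\|\mathbf z-\boldsymbol\theta\|^2.$$

Use smoothness, the definition of $\boldsymbol\theta^+$, and twice the bound $|\langle\mathbf e,\mathbf d\rangle|\le\|\mathbf e\|^2/(2L)+L\|\mathbf d\|^2/2$. For every $\mathbf z\in\Theta$, this gives

$$\mathcal L(\boldsymbol\theta^+)\le\mathcal L(\boldsymbol\theta)+\langle\nabla\mathcal L(\boldsymbol\theta),\mathbf z-\boldsymbol\theta\rangle+\frac{3L}2\|\mathbf z-\boldsymbol\theta\|^2+\frac{\|\mathbf e\|^2}L.$$

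Let $\boldsymbol\theta^*$ be the minimizer, $\omega=1/(3\kappa)$ and $\gamma=1-\omega/4$. Take $\mathbf z=\boldsymbol\theta+\omega(\boldsymbol\theta^*-\boldsymbol\theta)$. Strong convexity and $1-\omega\le\gamma^4$ give

$$\mathcal L(\boldsymbol\theta^+)-\mathcal L^*\le\gamma^4\big(\mathcal L(\boldsymbol\theta)-\mathcal L^*\big)+\|\mathbf e\|^2/L.\tag{16}$$

Let $J\ge0$ be the least integer with $\omega\gamma^JT/4<1$. Run epochs $i=J-1,\dots,0$ in this order, with lengths

$$T_i=\lfloor\omega\gamma^iT/4\rfloor\ge\omega\gamma^iT/8.$$

These lengths sum to at most $T$. By Theorem 1, epoch $i$ has $\mathbb E\|\mathbf e\|^2\lesssim(T/T_i)^2\mathcal B$. The initial excess loss is at most $G^2/(2c)$, and $\gamma^{4J}\le16/(\omega T)^2$. Iterating (16), the last iterate satisfies

$$\mathbb E\,\mathcal L(\hat{\boldsymbol\theta})-\mathcal L^*\lesssim\frac{G^2}{c\,\omega^2T^2}+\frac{\mathcal B}{L\omega^2}\sum_{i\ge0}\gamma^{2i}\lesssim\frac{\kappa^2\mathcal B}c.$$

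*Part (b).* Take an instance from Lemma 3, and let $M'\ge M/2$ be the size of its fixed set of devices with zero gradient. Give these devices the loss $\frac{cM}{2M'}\|\boldsymbol\theta\|^2$, and give every other device the loss $\langle\mathbf g_m,\boldsymbol\theta\rangle$. Then

$$\mathcal L(\boldsymbol\theta)=\frac c2\|\boldsymbol\theta\|^2+\langle\bar{\mathbf g},\boldsymbol\theta\rangle,$$

and Assumptions 1–3 hold. Since $\|\bar{\mathbf g}\|\le G/2$, the minimizer $-\bar{\mathbf g}/c$ lies in $\Theta$. Hence

$$\mathcal L(\hat{\boldsymbol\theta})-\mathcal L^*=\frac{\|c\hat{\boldsymbol\theta}+\bar{\mathbf g}\|^2}{2c}.$$

The outputs of the linear devices do not depend on the broadcast models. The outputs of the quadratic devices are known functions of those models. A receiver for the aggregation problem can therefore simulate any PS strategy by adding the latter outputs, compressed and scaled as in (2), to its observations. It then returns $\hat{\mathbf g}=-c\hat{\boldsymbol\theta}$. Appendix C uses only instances from Lemma 3, so its bounds apply to this receiver. ∎
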